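# Matrix Completion with Sparsity-Number in Few Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive algorithms based on the sparsity-number recover low-rank matrices that are out of reach of passive sampling. We determine how much adaptivity this takes. Consider $m\times n$ matrices of rank at most $r$ in which every nonzero vector of the column space has at least $k$ nonzero coordinates, and every nonzero vector of the row space has at least $t$, where $k,t\ge r^2$. Put $D=(m+n)r$ and $T=mn/(kt)$. Up to logarithmic factors, the optimal observation complexity is $D+r^2T$ with two rounds of observations, $D+rT$ with three rounds, and $D+T$ with five or any larger number. When $T\ge rD$, four rounds are necessary and sufficient to match full adaptivity. We also settle the corresponding question for lifelong algorithms. The known bound $D+rT$ is optimal for a single phase over the columns, a second phase reduces it to $D+T$, and further phases do not help. The lower bounds come from low-rank matrices that hide their free parameters behind polynomial secret sharing.

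## 1 Introduction

Exact matrix completion was first studied under passive sampling. Candès and Recht [3] recovered incoherent matrices by nuclear norm minimization. Candès and Tao [4] showed that an $n\times n$ matrix of rank $r$ and coherence $\mu_0$ can require order $\mu_0nr\log n$ uniform samples, and this rate has recently been attained [11, 19]. Krishnamurthy and Singh [14, 15] and Balcan and Zhang [1] showed that adaptive sampling removes the need for an incoherent row space.

Ramazanli and Póczos [17] replaced coherence by the supports of the sparsest vectors of the column and row spaces. In the notation of the abstract, their multi-phase algorithm makes $O(D+rT)$ observations. Here $D$ is the order of the number of degrees of freedom, and $T$ is the cost of hitting one hidden $k\times t$ block. Ramazanli [16] then asked whether the many phases were the reason for this efficiency, and obtained the same bound with a single phase over the columns.

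That result compares two particular algorithms, and it leaves two questions open. First, is the best single-phase algorithm as efficient as the best multi-phase one? Second, both algorithms choose each pivot after seeing the previous ones. If observations must be ordered in batches, called rounds, how many rounds are needed?

We answer both questions for $k,t\ge r^2$. The table gives the optimal observation complexity up to logarithmic factors.

| Adaptivity | Observation complexity |
|---|---|
| 1 round | $rmn/\min(k,t)$ |
| 2 rounds | $D+r^2T$ |
| 3 rounds, or 1 phase | $D+rT$ |
| 4 rounds, if $T\ge rD$ or $T\le D/r$ | $D+T$ |
| 5 rounds, 2 phases, or unlimited adaptivity | $D+T$ |

So the algorithm of [16] is optimal among single-phase algorithms, but it can be a factor of nearly $r$ from the multi-phase optimum. For arbitrary $k$ and $t$, we show that $O(\log r)$ rounds achieve $D+T$ up to logarithmic factors.

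Two cases remain open. For four rounds and $D/r<T<rD$, our bounds differ by a factor of up to $\sqrt r$, apart from logarithms. When $k$ or $t$ is at most $r$, we do not know whether a constant number of rounds always suffices.

Our algorithms combine the skeleton formula [10] with the sampling technique of Clarkson [8]. The one- and two-round algorithms are the standard randomized skeleton methods (see [7]), and the new statement about them is their optimality. The lower bounds borrow Shamir's secret sharing [18], together with the fact, familiar from secure computation [2], that products of low-degree polynomials span a small space.

A two-round scheme based on leverage scores appears in [6]. Kacham and Woodruff [12] bound the number of rounds for approximate recovery from noisy linear measurements, and Canonne and Gur [5] prove a round hierarchy in property testing. To our knowledge, no separation beyond the one between passive and adaptive sampling was known for exact matrix completion.

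Rounds matter in the applications that motivate adaptive completion. In a gene expression study, many assays run in parallel, but a batch cannot be designed before the previous one returns. The number of observations sets the price of the study, and the number of rounds sets its duration.

## 2 Preliminaries

The target is an $m\times n$ real matrix $\mathbf M$ with column space $\mathbb U$ and row space $\mathbb V$. We write $\mathbf M_{R:C}$ for its restriction to rows $R$ and columns $C$, and $\mathbf M_{R:}$ or $\mathbf M_{:C}$ when only one side is restricted. A *$p$-sample* of a set keeps each element independently with probability $p$.

**Definition 1** ([17]). The *nonsparsity-number* $\psi(\mathbb U)$ of a subspace $\mathbb U\subseteq\mathbb R^m$ is the least number of nonzero coordinates of a nonzero vector in $\mathbb U$. Its *sparsity-number* is $m-\psi(\mathbb U)$.

Fix positive integers $r\le\min(m,n)$, $k\le m$ and $t\le n$, known to the algorithm. We call $\mathbf M$ *admissible* if it has rank at most $r$, $\psi(\mathbb U)\ge k$ and $\psi(\mathbb V)\ge t$. Throughout,
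$$D=(m+n)r,\qquad T=\frac{mn}{kt},\qquad L=\ln\big(100(m+n)^2\big).$$

**Definition 2.** An *$\ell$-round algorithm* observes $\ell$ sets of entries and then outputs a matrix. Each set may depend on the answers to the earlier sets.

An *$\ell$-phase algorithm* goes through the columns from left to right $\ell$ times. It observes entries only in the current column, with unrestricted adaptivity. It must then output $\mathbb U$, after which it observes at most $r$ full rows and outputs a matrix.

We denote by $Q_\ell$ and $P_\ell$ the least worst-case number of observations of a randomized $\ell$-round, respectively $\ell$-phase, algorithm whose outputs are correct with probability at least $2/3$ on every admissible matrix. We write $Q_\infty$ when the number of rounds is unlimited.

Algorithms are Borel measurable, with no bound on running time. Clearly $Q_\infty\le Q_\ell$ and $Q_\infty\le P_\ell$. A majority vote over $O(\log(1/\epsilon))$ parallel copies reduces the failure probability to $\epsilon$ without adding rounds or phases.

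### 2.1 Single and Multi Phase Matrix Completion

The following is the best previous bound in this setting.

**Theorem 1** ([16, 17]). *The multi-phase algorithm ERR and the single-phase algorithm EREI each recover a rank-$r$ matrix with probability at least $1-\epsilon$, using at most*
$$(m+n-r)r+\min\Big\{\frac{2mn}{\psi(\mathbb U)}\log\frac r\epsilon,\ \frac{2mn}{\psi(\mathbb U)\psi(\mathbb V)}\Big(r+2+\log\frac1\epsilon\Big)\Big\}$$
*observations.*

### 2.2 Cores and Random Samples

For a set $A$ of rows, let $\operatorname{Out}(A)$ be the set of rows of $\mathbf M$ outside the span of the rows in $A$. We call $A$ *spanning* if $\operatorname{Out}(A)=\emptyset$. Equivalently, no nonzero vector of $\mathbb U$ vanishes on $A$.

A *core* is a pair $(R,C)$ such that $\mathbf M_{R:C}$ is nonsingular. Its *residual* is
$$\mathbf E=\mathbf M-\mathbf M_{:C}\,\mathbf M_{R:C}^{-1}\,\mathbf M_{R:}.$$
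The empty core has residual $\mathbf M$. A *row core for $A$* is a core in which $R\subseteq A$ spans all rows of $A$. All these notions, and the next two lemmas, have symmetric versions for columns.

**Lemma 2.** *Let $(R,C)$ be a core with residual $\mathbf E$.*

*(a) Row $i$ of $\mathbf E$ is nonzero if and only if $i\in\operatorname{Out}(R)$. If $\mathbf M$ is admissible, such a row has at least $t$ nonzero entries.*

*(b) A spanning set of rows of $\mathbf M$ is also a spanning set of rows of $\mathbf E$.*

*(c) If $B$ is a spanning set of columns, then any largest nonsingular submatrix of $\mathbf M_{A:B}$ is a row core for $A$. If $A$ is also spanning, its residual is zero.*

*(d) Two cores $(R_1,C_1)$ and $(R_2,C_2)$ can be merged into a core inside $(R_1\cup R_2)\times(C_1\cup C_2)$ whose residual is supported on $\operatorname{Out}(R_1)\times\operatorname{Out}(C_2)$.*

*Proof.* If $\mathbf M_{i:}=c\,\mathbf M_{R:}$, then $c=\mathbf M_{i:C}\mathbf M_{R:C}^{-1}$ and $\mathbf E_{i:}=0$. The converse is immediate. The rows of $\mathbf E$ lie in $\mathbb V$ and its columns lie in $\mathbb U$. This gives (a) and (b).

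For (c), a linear relation among rows that holds on a spanning set of columns holds on all columns.

For (d), work in the submatrix on $(R_1\cup R_2)\times(C_1\cup C_2)$. There the rows $R_1$ are independent, and so are the columns $C_2$. Extend them to a row basis and a column basis. These intersect in a nonsingular submatrix, and (a) applies. ∎

The first claim below is the standard sampling lemma [8, 9, 13].

**Lemma 3.** *Let $A$ be a $p$-sample of the rows of a matrix of rank at most $r$. Then $\mathbb E|\operatorname{Out}(A)|\le r(1-p)/p$. If the matrix is admissible and $p=\min(1,100r/k)$, then $A$ is spanning with probability at least $0.99$.*

*Proof.* Let $\pi_i$ be the probability that row $i$ is outside the span of $A\setminus\{i\}$. At most $r$ rows of $A$ have this property, so $p\sum_i\pi_i\le r$. Also $\mathbb E|\operatorname{Out}(A)|=(1-p)\sum_i\pi_i$.

If $A$ is not spanning, some nonzero vector of $\mathbb U$ vanishes on $A$. Its support lies in $\operatorname{Out}(A)$, so $|\operatorname{Out}(A)|\ge k$. Markov's inequality finishes the proof. ∎

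## 3 Main Results

Put $p^*=\min(1,100r/k)$ and $q^*=\min(1,100r/t)$. Let $A^*$ be a $p^*$-sample of the rows and $B^*$ a $q^*$-sample of the columns.

Sampling rows at rate about $r/k$ is enough to span them. The smaller rate $L/k$ is already enough to detect a fixed nonzero residual column. Our algorithm uses samples of the smaller rate to locate the support of a sparse residual, and then observes only inside that support. The parameter $s\ge0$ controls the number of rounds. Ties are broken by a fixed rule.

> **CORE$(A,s)$: a row core for $A$ in $2s+1$ rounds.**
>
> 1. Set $A_s=A$. For $u=s,\dots,1$, let $A_{u-1}$ be an $r^{-1/s}$-sample of $A_u$. Draw a fresh $q$-sample $B''$ of the columns, with $q$ as in ERFR below.
> 2. *(One round.)* Observe $\mathbf M_{A_0:B^*}$. Let $(R,C)$ be a largest nonsingular submatrix of it.
> 3. For $u=1,\dots,s$:
>    - *(One round.)* Observe $\mathbf M_{A:C\cup B''}$. Let $X$ be the set of rows of $A_u$ whose residual is nonzero on $B''$.
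>    - *(One round.)* Observe $\mathbf M_{X:B^*}$. Replace $(R,C)$ by a largest nonsingular submatrix of $\mathbf M_{R\cup X:B^*}$.
>
> **Output:** $(R,C)$.

> **ERFR$(s)$: exact recovery in few rounds.**
>
> **Initialize:** $\lambda=L+\sqrt{D/(rT)}$ if $s=0$, and $\lambda=L+\sqrt{D/T}$ otherwise. Set $p=\min(1,\lambda/k)$ and $q=\min(1,\lambda/t)$. Independently draw $A^*$, $B^*$, two $p$-samples $A,A'$ of rows, and two $q$-samples $B,B'$ of columns.
>
> 1. *($2s+1$ rounds.)* In parallel, run CORE on $A$ and $A'$, and its column version on $B$ and $B'$.
> 2. *(One round.)* Fully observe the rows and columns of the four cores. Merge the cores for $A$ and $B$ by Lemma 2(d), and let $\mathbf E$ be the residual. The other two cores give $\mathbf M_{A':}$ and $\mathbf M_{:B'}$. Compute $\mathbf E_{A':}$ and $\mathbf E_{:B'}$.
> 3. *(One round.)* Let $I$ be the set of nonzero rows of $\mathbf E_{:B'}$, and $J$ the set of nonzero columns of $\mathbf E_{A':}$. Observe $(I\cap A^*)\times J$ and $I\times(J\cap B^*)$.
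> 4. Taking $\mathbf E$ to be zero outside $I\times J$, form $\mathbf E_{A^*:}$ and $\mathbf E_{:B^*}$. Recover $\mathbf E$ from them by Lemma 2(b) and (c).
>
> **Output:** $\mathbf M_{:C}\mathbf M_{R:C}^{-1}\mathbf M_{R:}+\mathbf E$, where $(R,C)$ is the merged core.

All implicit constants below are absolute. The upper bounds hold over every field and use polynomially many field operations.

**Theorem 4 (rounds).** *Let $r^2\le k\le m/2$ and $r^2\le t\le n/2$. Then*
$$Q_1=\Theta\Big(\frac{rmn}{\min(k,t)}\Big),\qquad Q_2=\Theta(D+r^2T),$$
$$\Omega(D+rT)\le Q_3\le O(D+rTL),$$
$$\Omega(D+T)\le Q_\infty\le Q_5\le O(D+TL^2).$$
*Moreover, $Q_4=O\big(D+TL^2+\sqrt{rDTL}\big)$.*

**Theorem 5 (phases).** *Under the same hypotheses, $P_1=\Theta(D+rT)$, and*
$$\Omega(D+T)\le P_\ell\le O(D+TL^2)\qquad\text{for every }\ell\ge2.$$

**Theorem 6 (arbitrary sparsity-numbers).** *For all $k,t\ge1$ and $1\le s\le r$,*
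$$Q_{2s+3}=O\Big(TL^2+sD\Big(1+r^{1/s}\min\Big\{1,\frac r{\min(k,t)}\Big\}\Big)\Big).$$
*In particular, $2s+3$ rounds and $O(TL^2+sD)$ observations suffice if $k,t\ge r^{1+1/s}$. For all $k,t$, it suffices to use $O(\log 2r)$ rounds and $O(TL^2+D\log 2r)$ observations.*

We prove the upper bounds in Sections 3.1–3.3 and the lower bounds in Sections 3.4–3.6.

In each upper bound, we show that the algorithm is correct on an event of probability at least $0.9$. On that event, its cost is at most a random variable whose expectation is the claimed bound. Stopping at ten times this expectation gives a worst-case bound with success probability at least $0.8$. We always include in the event that $A^*$ and $B^*$ are spanning, which fails with probability at most $0.02$.

### 3.1 Upper bounds $rmn/\min(k,t)$ and $D+r^2T$

With one round, observe the rows $A^*$ and the columns $B^*$, at expected cost at most $mn(p^*+q^*)$.

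With two rounds, observe $\mathbf M_{A^*:B^*}$, and then the rows and columns of a largest nonsingular submatrix of it. The expected cost is at most $p^*q^*mn+D$.

In both cases Lemma 2(c) recovers $\mathbf M$.

### 3.2 Upper bounds $D+rTL$ and $D+TL^2$

**Correctness of ERFR.** A *test* decides whether a residual row or column is nonzero by inspecting a sample of its entries. By Lemma 2(a), a sample of rate at least $\min(1,L/t)$ misses a fixed nonzero residual row with probability at most $e^{-L}$. The same holds for columns, with $k$ in place of $t$.

Consider the *ideal run*, in which every test receives the true answer. In that run, each tested vector is independent of the sample used to test it. Indeed, the cores do not depend on the samples drawn for the tests inside CORE, and $\mathbf E$ does not depend on $A'$ or $B'$. There are at most $(2s+1)(m+n)\le2(m+n)^2$ tests. So, except with probability $0.02$, every nonzero tested vector meets its sample.

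Suppose this happens, and that $A^*$ and $B^*$ are spanning. By induction and Lemma 2(a) and (c), the real run of CORE follows the ideal one. In iteration $u$ it finds
$$X=A_u\cap\operatorname{Out}(A_{u-1})$$
and ends with a row core for $A_u$.

The row core for $A'$ has zero residual on the rows $A'$, so its fully observed rows and columns determine $\mathbf M_{A':}$. The same holds for $\mathbf M_{:B'}$. Hence $I$ and $J$ are exactly the nonzero rows and columns of $\mathbf E$, and step 4 is correct.

**Cost of steps 2 and 3.** Step 2 costs at most $4D$. By Lemma 2(d), $I\subseteq\operatorname{Out}(A)$ and $J\subseteq\operatorname{Out}(B)$. By Lemma 3, these two supersets have expected sizes at most $rk/\lambda$ and $rt/\lambda$. Since $A,B,A^*,B^*$ are independent, the expected cost of step 3 is at most
$$(p^*+q^*)\,\frac{r^2kt}{\lambda^2}.\tag{1}$$
We have $ktT=mn$ and $r^2mn\le D^2/4$. Therefore (1) is $O(D)$ in each of the following cases:

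- $\lambda^2\ge D/T$;
- $\lambda^2\ge D/(rT)$ and $k,t\ge r^2$, because then $p^*+q^*\le200/r$.

**Three rounds.** For $s=0$, step 1 has expected cost at most
$$2mn(pq^*+p^*q)\le400\lambda rT=O(D+rTL).$$
This proves the bound on $Q_3$.

**Five or more rounds.** Let $s\ge1$, so that $A_0$ is a $(p/r)$-sample. In one call of CORE, the blocks $A_0\times B^*$ and $A\times B''$ have total expected size at most
$$100\lambda T+\lambda^2T=O(D+TL^2).$$
In each iteration, $A\times C$ has size at most $mr$. Lemma 3, applied to $\mathbf M_{A_u:}$, gives
$$\mathbb E\,|A_u\cap\operatorname{Out}(A_{u-1})|\le r^{1+1/s}.$$
This set is independent of $B^*$, so observing it on $B^*$ has expected cost at most $r^{1+1/s}q^*n$.

Summing over the iterations and the four calls proves Theorem 6. Its last assertion is the case $s=\lceil\log_2(2r)\rceil$, or $s=r$ if that is smaller. The case $s=1$ gives the bound on $Q_5$.

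**Four rounds.** Set $\lambda=\sqrt{LD/(rT)}$. Draw $A,B$ at rates $\min(1,\lambda/k)$ and $\min(1,\lambda/t)$. Draw $A',B'$ at rates $\min(1,L/k)$ and $\min(1,L/t)$.

1. Find a row core for $A$ and a column core for $B$ by CORE with $s=0$.
2. Fully observe their rows and columns, and observe $\mathbf M_{A':B'}$. Merge the cores and let $\mathbf E$ be the residual.
3. Fully observe every row and column that contains a nonzero entry of $\mathbf E_{A':B'}$.
4. Perform steps 3 and 4 of ERFR.

The matrix $\mathbf E$ is independent of $A'$ and $B'$. So with probability at least $0.99$, each of its nonzero rows meets $B'$ and each of its nonzero columns meets $A'$. In that case the third round observes all nonzero rows of $\mathbf E$ in $A'$ and all its nonzero columns in $B'$. This determines $\mathbf E_{A':}$ and $\mathbf E_{:B'}$, and the fourth round is correct as before.

The first two rounds cost $O(\lambda rT+D+TL^2)$ in expectation. The third costs at most $LD/\lambda$, since $A'\cap\operatorname{Out}(A)$ and $B'\cap\operatorname{Out}(B)$ each have expected size at most $Lr/\lambda$. The fourth costs $O(D)$ by (1). This proves the bound on $Q_4$.

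### 3.3 Upper bounds for one and two phases

Both algorithms use the following *pivot pass*, which is the scheme of [16]. Maintain a core $(R,C)$, initially empty, whose columns are fully observed. When column $j$ arrives, observe $\mathbf M_{R:j}$ and test its residual on a sample of rows. If the test finds a nonzero entry, observe the whole column, add $j$ to $C$, and add the first row with nonzero residual to $R$. Apart from the tests, the pass and the final observation of the rows $R$ cost $O(D)$.

**One phase.** This bound is due to [16], and we include a short proof for our class. Test each column on a fresh $\pi$-sample, where $\pi=\min(1,10r/(kt))$. The tests cost at most $10rT$ in expectation. If $\pi=1$, no column is missed.

Otherwise, a column with nonzero residual is detected with conditional probability at least $1-e^{-\pi k}$. There are at most $r$ detections, so the expected number of missed columns is at most
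$$\frac r{e^{\pi k}-1}\le\frac t{10}.$$
If the final $C$ is not spanning, then at least $t$ columns lie outside its span, and all of them were missed. This has probability at most $1/10$.

**Two phases.** Draw $A$ and $B$ at rates $\min(1,L/k)$ and $\min(1,L/t)$. Let $A_0$ be a $(1/r)$-sample of $A$.

In the first phase, observe $\mathbf M_{A:B}$ and $\mathbf M_{A_0:B^*}$. Whenever a column of $B^*$ increases the rank of the latter matrix, observe that column fully. At the end we have a row core for $A_0$ and know its residual on $A\times B$. With probability at least $0.99$, this identifies $X=A\cap\operatorname{Out}(A_0)$. Every row of $A\setminus X$ is a known linear combination of the rows $A_0$.

In the second phase, run the pivot pass on the columns $B^*$ only, testing on the rows $A$. For such a column $j$, observing $\mathbf M_{X:j}$ is enough to determine $\mathbf M_{A:j}$. The ideal run of this pass depends only on $B^*$. So with probability at least $0.99$, every nonzero residual in it meets $A$. Then $C$ spans the columns $B^*$, and hence spans $\mathbb U$.

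The first phase costs $O(D+TL^2)$ in expectation. By Lemma 3, $\mathbb E|X|\le r^2$. The tests of the second phase therefore cost at most $r^2q^*n\le100rn$ in expectation.

### 3.4 Lower bounds $D+T$ and $rmn/\min(k,t)$

From now on, assume the hypotheses of Theorem 4. Each lower bound uses a random matrix. By fixing the algorithm's random bits, it suffices to consider a deterministic algorithm that makes at most $Q$ observations on every input.

We use the classical fact that every square matrix $(\nu^b)$, with distinct positive nodes $\nu$ and distinct nonnegative integer exponents $b$, is nonsingular. It follows from Descartes' rule of signs.

**Lemma 7.** *Let $x\in\mathbb R^N$ have a density. Suppose each entry of the input is a function of one linear form in $x$, and the required output is an injective function of $x$. Then, with probability one, a deterministic algorithm is wrong unless the forms of the entries it observes span all $N$ dimensions.*

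*Proof.* Fix a set $\Omega$ of entries whose forms have a nonzero common kernel $K$. Suppose the algorithm observes exactly $\Omega$ on input $x$. Then it has the same run on all of $x+K$, so it is correct on at most one point of $x+K$. By Fubini's theorem, the inputs on which it observes $\Omega$ and is correct form a null set. There are finitely many sets $\Omega$. ∎

**The term $D$.** Let $\mathbf M=G\Gamma$, where $G$ is a fixed $m\times r$ Vandermonde matrix and $\Gamma$ is an $r\times n$ Gaussian matrix. Almost surely $\psi(\mathbb U)=m-r+1$ and $\psi(\mathbb V)=n-r+1$, so $\mathbf M$ is admissible. Lemma 7 gives $Q\ge nr$, and by symmetry $Q\ge mr$.

**The term $T$.** Let $\mathbf M$ equal one Gaussian number on a uniformly random $k\times t$ submatrix, and zero elsewhere. While all answers are zero, the algorithm follows a fixed list of entries. So it hits the submatrix with probability at most $Q/T$. Hence $Q_\infty=\Omega(D+T)$.

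**One round.** Place $G\Gamma$ on a uniformly random set of $2k$ rows, where $G$ is now $2k\times r$, and let the other rows be zero. This matrix is almost surely admissible. Some fixed column receives at most $Q/n$ observations. By Lemma 7, success requires at least $r$ of them to fall in the chosen rows. This has probability at most $2kQ/(rmn)$, so $Q_1\ge rmn/(3k)$. The bound with $t$ is symmetric.

### 3.5 Matrices that hide their parameters

It remains to prove $Q_2=\Omega(r^2T)$, $Q_3=\Omega(rT)$ and $P_1=\Omega(rT)$. If $r<18$, these follow from Section 3.4. If $m<4rk$, then $r^2T<4r^3n/t\le4D$, and they again follow. The case $n<4rt$ is symmetric. So assume
$$r\ge18,\qquad m\ge4rk,\qquad n\ge4rt,$$
and put
$$h=\lfloor r/18\rfloor,\qquad N=8h,\qquad\alpha=\frac{2k}{hm},\qquad\beta=\frac{2t}{hn}.$$
Note that $\alpha\beta=4/(h^2T)$. We build two instances, one against two rounds and one against three.

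**Types.** Each row independently receives one of the following types:

- *hub $b$*, for $b=0,\dots,2h-1$, with probability $\alpha$ each;
- *thin $a$*, for $a=1,\dots,N$, with probability $\alpha$ each;
- in the three-round instance only, *thick $a$*, for $a=1,\dots,N$, with probability $h\alpha$ each;
- *plain*, with the remaining probability, which is at least $1-18h^2\alpha\ge1/2$.

Columns independently receive types in the same way, with $\beta$ in place of $\alpha$. The thin and thick rows and columns with index $a$ form *gadget $a$*.

**Signal.** Let $x\in\mathbb R^N$ be standard Gaussian, and put
$$\mu_e=\sum_{a=1}^Nx_a\,a^e\qquad(0\le e\le4h-2).$$
The signal $\mathbf S$ depends on the types as follows. Entries in plain rows or columns, and entries between different gadgets, are zero.

| Two rounds | thin $a$ | hub $b'$ |
|---|---|---|
| **thin $a$** | $1/x_a$ | $a^{b'}$ |
| **hub $b$** | $a^b$ | $\mu_{b+b'}$ |

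| Three rounds | thin $a$ | thick $a$ | hub $b'$ |
|---|---|---|---|
| **thin $a$** | $x_a$ | $1$ | $0$ |
| **thick $a$** | $1$ | $0$ | $a^{b'}$ |
| **hub $b$** | $0$ | $a^b$ | $-\mu_{b+b'}$ |

The $4h^2$ pairs of hub types carry only $4h-1$ linear forms in $x$. To learn the rest of $x$, an algorithm must find the thin rows and columns.

Let $\theta_a,\phi_a\in\mathbb R^m$ be the indicators of the thin and thick rows of gadget $a$. Let $w_\nu\in\mathbb R^m$ equal $\nu^b$ on rows of type hub $b$, and zero on all other rows. Primes denote the corresponding vectors in $\mathbb R^n$. The two-round signal is
$$\mathbf S=\sum_{a=1}^N x_a^{-1}(\theta_a+x_aw_a)(\theta'_a+x_aw'_a)^\top.$$
With $u_a=\theta_a+w_a$ and $v_a=\phi_a-x_aw_a$, the three-round signal is
$$\mathbf S=\sum_{a=1}^N\big(x_au_au_a'^\top+u_av_a'^\top+v_au_a'^\top\big).$$

**Masks.** Let $\gamma_\nu\in\mathbb R^m$ and $\gamma'_\nu\in\mathbb R^n$ have independent $\mathcal N(0,\sigma^2)$ entries, where $\sigma$ is chosen below. Set
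$$\mathbf M=\mathbf S+\sum_{\nu=N+1}^{N+h}\big(w_\nu\gamma_\nu'^\top+\gamma_\nu w_\nu'^\top\big).$$
As in secret sharing, the masks conceal the signal in any $h$ hub entries of a row or column.

**Lemma 8.** *With probability at least $0.999$, every hub and gadget type of the instance occurs among both the rows and the columns, and both $\mathbf M$ and $\mathbf S$ are admissible.*

*Proof.* The ranks are at most $2N+2h\le r$.

By Chernoff's bound, each hub or thin type has at least $k/h$ rows and $t/h$ columns, and each thick type has at least $k$ rows and $t$ columns. Indeed, each of these at most $2r$ requirements asks for half of a mean that is at least $36r$. So they all hold except with probability at most $2re^{-4r}<0.001$.

Let $\mathbb U_0$ be spanned by the left factors of $\mathbf S$ displayed above, together with $w_{N+1},\dots,w_{N+h}$. Then $\dim\mathbb U_0\le17h$. The column spaces of $\mathbf M$ and $\mathbf S$ lie in $\mathbb U_0+\operatorname{span}(\gamma_\nu)$. Write a nonzero vector $y$ of this space as a combination of these generators. There are three cases.

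*Some $\gamma_\nu$ has a nonzero coefficient.* Almost surely, on every set of $18h$ rows, the $\gamma_\nu$ are independent modulo the restriction of $\mathbb U_0$. So $y$ has fewer than $18h$ zeros, and $\|y\|_0>m-r\ge k$.

*No $\gamma_\nu$ does, but some $v_a$ does.* Then $y$ is nonzero on all thick rows of gadget $a$, so $\|y\|_0\ge k$.

*Neither holds.* Then
$$y=\sum_{a\le N}c_a\theta_a+\sum_{\nu\le N+h}z_\nu w_\nu,$$
where $c_a\ne0$ exactly when $z_a\ne0$. Let $e=\|z\|_0\ge1$. The vector $y$ is nonzero on at least $e-h$ thin types. By nonsingularity of $(\nu^b)$, it vanishes on at most $e-1$ hub types. So it is nonzero on at least $(e-h)+(2h-e+1)>h$ types, and $\|y\|_0\ge k$.

The argument for the row space is symmetric. ∎

Say that an algorithm *opens* gadget $a$ if it observes an entry whose row and column both have type thin $a$.

Fix the types and the masks, with all hub and gadget types present. Then $\mathbf M$ is an injective function of $x$. An algorithm that opens at most $N/2$ gadgets sees at most $N/2+4h-1<N$ linear forms in $x$. By Lemma 7, it is then almost surely wrong.

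Now take an algorithm that succeeds with probability at least $2/3$ on admissible inputs. By Lemma 8, it opens more than $N/2$ gadgets with probability at least $0.66$. Hence, for some choice of its random bits and some gadget $a$,
$$\Pr[\text{gadget }a\text{ is opened}]\ge0.33.\tag{2}$$

### 3.6 Lower bounds $r^2T$ and $rT$

Fix a deterministic algorithm and a gadget $a$. The *link* rows and columns of the gadget are those joined to the hubs in the signal. They are the thin ones in the two-round instance and the thick ones in the three-round instance. Put $g=1$ in the first case and $g=h$ in the second. So a row is a link with probability $g\alpha$, and a column with probability $g\beta$.

An *inner entry* is a nonzero entry of $\mathbf S$ whose row and column both belong to gadget $a$. We compare $\mathbf M$ with two auxiliary inputs, which need not be admissible.

- $\mathbf M^\bullet$ is obtained from $\mathbf M$ by setting the inner entries to zero.
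- $\mathbf M^\circ$ is obtained from $\mathbf M^\bullet$ by also removing the signal between the hubs and the links of gadget $a$.

The masks and the entries between hubs are unchanged. Thus, in $\mathbf M^\circ$, the rows and columns of gadget $a$ are generated exactly as plain ones are.

**Lemma 9.** *For $\sigma$ large enough, depending only on $m,n,h$, the joint laws of the types and the first-round answers on $\mathbf M^\bullet$ and on $\mathbf M^\circ$ have total variation distance at most $4g\alpha\beta Q+0.01$.*

*Proof.* The first-round positions are fixed. Suppose column $j$ contains $d_j$ of them. The expected number of these that lie in hub rows is $2h\alpha d_j$. So the probability that $j$ is a link column with more than $h$ observed hub entries is at most $g\beta\cdot2\alpha d_j$. Sum over the columns, and do the same for the rows. Except with probability $4g\alpha\beta Q$, every link row and link column has at most $h$ observed hub entries.

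Condition on such types and on $x$. For each link column $j$, nonsingularity of $(\nu^b)$ provides numbers $\Delta_{\nu,j}$ with
$$\sum_{\nu=N+1}^{N+h}\Delta_{\nu,j}\,\nu^b=a^b$$
for every hub type $b$ observed in column $j$. Add $\Delta_{\nu,j}$ to the $j$th coordinate of $\gamma'_\nu$. This affects only the hub entries of column $j$. Treat the link rows in the same way.

The first-round answers on $\mathbf M^\circ$ with the shifted masks equal those on $\mathbf M^\bullet$ with the original masks. The shift can be chosen from a finite set depending only on $m,n,h$. For large $\sigma$, each such shift changes the law of the masks by at most $0.01$ in total variation. ∎

**The first two rounds.** Run the algorithm on $\mathbf M^\circ$. Condition on $x$, on the masks, and on the types with gadget $a$ relabelled as plain. This fixes the run.

Under this conditioning, a row is thin $a$ with probability at most $2\alpha$, and thick $a$ with probability at most $2h\alpha$. The same holds independently for columns, with $\beta$. So the run observes the position of an inner entry with probability at most $12g\alpha\beta Q$.

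Whether this happens in the first two rounds is a function of the types and the first-round answers. By Lemma 9, the run on $\mathbf M^\bullet$ observes such a position in its first two rounds with probability at most
$$16g\alpha\beta Q+0.01.\tag{3}$$
If it does not, then the runs on $\mathbf M$ and $\mathbf M^\bullet$ have the same positions and the same answers in those rounds.

**Two rounds.** Here $g=1$, and (3) bounds the probability of opening gadget $a$. By (2),
$$\frac{64Q}{h^2T}\ge0.32.$$
Hence $Q_2=\Omega(r^2T)$.

**Three rounds.** Here $g=h$. Outside the event bounded in (3), the runs on $\mathbf M$ and $\mathbf M^\bullet$ also choose the same third-round positions.

In $\mathbf M^\bullet$, the thin rows and columns of gadget $a$ are generated exactly as plain ones are, because their signal on the hubs is zero. Condition as before, now relabelling only these thin types. The run on $\mathbf M^\bullet$ then observes a thin–thin position of gadget $a$ with probability at most $4\alpha\beta Q$.

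So gadget $a$ is opened with probability at most $20h\alpha\beta Q+0.01$. By (2),
$$\frac{80Q}{hT}\ge0.32.$$
Hence $Q_3=\Omega(rT)$. This completes the proof of Theorem 4. ∎

**One phase.** Take the three-round signal $\mathbf S$, without masks. Move its thick and hub columns to the end, keeping the order of the other columns. This preserves admissibility.

We first check that, with all hub and gadget types present, the column space determines $x$. It contains the thin column $\phi_a+x_a\theta_a$. If it contained this vector for two values of $x_a$, it would contain $\theta_a$. But a combination of the $u$'s and $v$'s that agrees with $\theta_a$ on all thin and thick rows equals $u_a$, which is nonzero on the hubs.

So Lemma 7 applies to the output $\mathbb U$, and (2) holds for the observations made during the phase.

Gadget $a$ can be opened only before the first thick or hub column arrives. Until then, it affects only the entries where its thin columns meet its thin or thick rows. Set these entries to zero and run the algorithm on this first part of the matrix. Condition on $x$ and on the types, with the rows of gadget $a$ and its thin columns relabelled as plain. This fixes the run, which observes one of the zeroed positions with probability at most
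$$Q\cdot2(1+h)\alpha\cdot2\beta\le\frac{32Q}{hT}.$$
If it does not, then the true run is the same on this part, and gadget $a$ is never opened. By (2), $P_1=\Omega(rT)$. This completes the proof of Theorem 5. ∎

Theorems 4 and 5 tell us when the degrees-of-freedom bound, which is the goal in [16, 17], can be reached.

**Corollary 10.** *Let $m=n$ and $r^2\le k=t\le n/2$. Up to logarithmic factors in both the cost and the threshold, $nr$ observations suffice*

- *in one round if and only if $k\gtrsim n$;*
- *in two rounds if and only if $k\gtrsim\sqrt{nr}$;*
- *in three rounds, or in one phase, if and only if $k\gtrsim\sqrt n$;*
- *in five rounds, in two phases, or with unlimited adaptivity, if and only if $k\gtrsim\sqrt{n/r}$.*
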